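# Optimal Eigenvalue Error Bounds for Eigensystem Realization with Approximate Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eigensystem Realization Algorithm (ERA) obtains a state matrix $A_r$ from a dominant singular subspace of a block Hankel matrix. Minster, Saibaba, Kar and Chakrabortty showed that if $A_r$ is diagonalizable and the subspace is computed to within an angle $\theta$, then the poles move by $O(\theta)$ times the eigenvector condition number. We prove a stronger bound under weaker hypotheses, together with a matching lower bound. For every system with a singular value gap and sufficiently decayed Markov parameters, the poles obtainable from subspaces within angle $\theta$ are described, up to constants that depend only on the gap, by
$$\sigma_{\min}(A_r-zI)\lesssim\theta\sqrt{(1-|z|^2)_+}+\theta^2 .$$
Lightly damped poles are therefore much less sensitive than the earlier bound indicates. The angle at which stability can be lost is of the order of the square root of the distance to instability.

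## 1. Introduction

A discrete-time linear time invariant system with $n$ states, $m$ inputs and $\ell$ outputs has the form
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k .$$
ERA [10] builds a model of order $r\le n$ from its impulse response. It computes the $r$ dominant left singular vectors of a block Hankel matrix and then finds a state matrix $A_r$ by least squares. In large problems the singular vectors are only approximated, for instance by a randomized SVD, and one obtains another matrix $\widehat A_r$.

Minster, Saibaba, Kar and Chakrabortty [13, Theorem 4.1] bounded the spectral variation between the two:
$$\operatorname{sv}(\psi(\widehat A_r),\psi(A_r))\le\kappa\,\eta\left(1+\frac{\sqrt2\,\gamma}{1-\eta}\right),\qquad\eta=2\gamma\sin\theta_{\max}<1. \tag{1.1}$$
Here $A_r$ is assumed diagonalizable, and $\kappa$ is the condition number of its eigenvector matrix. The number $\gamma$ is the norm of the pseudoinverse in the least squares step, and $\theta_{\max}$ is the largest canonical angle between the exact and computed subspaces.

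The bound (1.1) gives all poles the same error. Large Hankel matrices, however, arise from slow dynamics, with poles $\lambda$ close to the unit circle. For such a pole, (1.1) controls the damping only if $\theta_{\max}\ll1-|\lambda|$. We show that the correct scale is $\sqrt{1-|\lambda|}$.

**Contributions and Content.** Theorem 3.1 gives an inclusion region for the poles that contracts near the unit circle. It needs no diagonalizability, holds for $\eta<2$, and implies (1.1) with a smaller constant. Theorem 3.3 shows that this region is optimal up to constants for each individual system with a gap and decayed Markov parameters, including the model reduction case $r<n$. Sections 3.4 and 3.5 draw consequences for the randomized SVD and for stability. Section 4 gives examples.

**Comparison to related work.** Perturbation bounds for the system matrices of the Ho–Kalman algorithm appear in [14] and, with a randomized SVD, in [18]. Bounds for the poles are deduced from such matrix bounds in [19, 20]. Like (1.1), this approach treats the change in the state matrix as unstructured.

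ESPRIT uses the same least squares step as ERA. Its analyses in [2, 11] combine subspace perturbation with theorems of Bauer–Fike type. Huang and Liu [7] avoid a condition number factor by measuring the perturbation in the Vandermonde basis. Ding, Epperly, Lin and Zhang [6] show that the node error can be much smaller than the subspace error, for separated nodes on the unit circle and random Toeplitz noise. These works use an exactly shift-invariant reference subspace, which the ERA subspace generally is not when $r<n$. The results in [6, 7] also use more information about the perturbation than its angle, so they neither imply nor follow from ours.

The proofs draw on several known ideas. Inequality (3.4) is a non-Hermitian relative of the bounds for Ritz values in [1, 9]. The orthogonality behind (3.3) is the mechanism of the stability arguments in [10, 12]. Lemma 3.4(i) is in the spirit of the analysis of balanced truncation in [15]. We know of no earlier two-sided description of the attainable poles.

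## 2. Background

This section fixes notation for ERA, rewrites its least squares step using a shift, and states the result on the randomized SVD that we need. All norms are Euclidean or spectral, and $\mathcal R(\cdot)$ denotes the range.

### 2.1. Eigensystem Realization Algorithm

Let $h_i=CA^{i-1}B$ be the Markov parameters, and let
$$H=[h_{i+j-1}]_{i,j=1}^s\in\mathbb R^{s\ell\times sm}.$$
Denote the singular values of $H$ by $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros, and assume $\sigma_r>0$. Let $U\Sigma V^\top$ be a rank-$r$ truncated SVD of $H$. Deleting the last block row of $U$ gives $\Upsilon_f$, and deleting the first gives $\Upsilon_l$. The identified state matrix is $A_r=\Upsilon_f^\dagger\Upsilon_l$.

The same formula, applied to any $\widehat U\in\mathbb C^{s\ell\times r}$ with orthonormal columns, defines $\widehat A_r$. Complex $\widehat U$ occur, for example, with Fourier sketches. We say explicitly when a subspace is real.

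### 2.2. The block shift

Let $S$ be the block shift $S(x_1,\dots,x_s)=(x_2,\dots,x_s,0)$. Then $\Pi=SS^\top$ is the orthogonal projector that sets the last block to zero, and
$$\Pi S=S,\qquad\|S^\top v\|=\|\Pi v\|. \tag{2.1}$$
If $\Pi Y$ has full column rank, put $\mathsf A(Y)=(Y^*\Pi Y)^{-1}Y^*SY$. Under this rank condition, $A_r=\mathsf A(U)$ and $\widehat A_r=\mathsf A(\widehat U)$. The spectrum of $\mathsf A(Y)$ depends only on $\mathcal R(Y)$. For a given $z\in\mathbb C$, write $M=S-z\Pi$, so that
$$Y^*MY=(Y^*\Pi Y)(\mathsf A(Y)-zI). \tag{2.2}$$

### 2.3. Randomized SVD

Randomized subspace iteration draws a Gaussian matrix $\Omega$ with at least $r$ columns and computes an orthonormal basis $Q$ of $\mathcal R((HH^\top)^qH\Omega)$. It returns the $r$ dominant left singular vectors $\widehat U$ of $QQ^\top H$. Define the relative gap
$$g=1-\sigma_{r+1}/\sigma_r .$$
If $g>0$ and $V^\top\Omega$ has rank $r$, then by [16, Theorem 4] the largest canonical angle between $\mathcal R(U)$ and $\mathcal R(\widehat U)$ satisfies
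$$\sin\theta_{\max}\le\frac{(1-g)^{2q+1}}{g}\,\big\|(I-VV^\top)\Omega\,(V^\top\Omega)^\dagger\big\|. \tag{2.3}$$

## 3. Error Analysis

The analysis uses only the angle between $\mathcal R(U)$ and $\mathcal R(\widehat U)$, so it applies to any method of computing $\widehat U$.

### 3.1. Background and assumptions

**Canonical angles.** Put $P=UU^\top$ and $P_\perp=I-P$. We use the following standard facts; see [17].

- A unit vector $x\in\mathcal R(\widehat U)$ satisfies $\|P_\perp x\|\le\sin\theta_{\max}$. A vector $y\perp\mathcal R(\widehat U)$ satisfies $\|Py\|\le\sin\theta_{\max}\|y\|$.
- The largest canonical angle obeys the triangle inequality on subspaces of equal dimension.
- The subspaces with $\theta_{\max}<\pi/2$ are exactly the ranges $\mathcal R(U+F)$ with $U^\top F=0$. For these, $\|F\|=\tan\theta_{\max}$.

**Accuracy of eigenvalues.** Let $\psi(\cdot)$ denote the spectrum with multiplicities. The spectral variation in (1.1) is the largest distance from an eigenvalue of $\widehat A_r$ to $\psi(A_r)$. We also use the matching distance
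$$\operatorname{md}(\widehat A_r,A_r)=\min_\pi\max_j|\widehat\lambda_{\pi(j)}-\lambda_j|,$$
where $\pi$ runs over permutations. It dominates the Hausdorff distance between the spectra. Define
$$\sigma(z)=\sigma_{\min}(A_r-zI),\qquad\delta(z)=\sqrt{\max\{1-|z|^2,0\}}.$$
If $A_r$ is diagonalizable with eigenvector matrix $W$, and $\kappa=\|W\|\|W^{-1}\|$, then
$$\operatorname{dist}(z,\psi(A_r))\le\kappa\,\sigma(z). \tag{3.1}$$

**Assumptions.** Define $\phi\in[0,\pi/2]$ by $\cos\phi=\sigma_r(\Upsilon_f)$. Equivalently, $\sin\phi$ is the norm of the last block row of $U$. Throughout, $\theta$ is an upper bound on $\theta_{\max}$.

**Assumption 1.** $\phi+\theta<\pi/2$.

Under this assumption we write
$$\gamma=\|\Upsilon_f^\dagger\|=\frac1{\cos\phi},\qquad\widehat\gamma=\frac1{\cos(\phi+\theta)}.$$
For $\theta=\theta_{\max}$, Assumption 1 says that $\Upsilon_f$ has rank $r$ and $\eta<2$.

Each vector of $\mathcal R(\widehat U)$ is within angle $\theta$ of a vector of $\mathcal R(U)$, which is within angle $\phi$ of $\mathcal R(\Pi)$. Hence
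$$\|\Pi x\|\ge\|x\|/\widehat\gamma\quad\text{for }x\in\mathcal R(\widehat U),\qquad\text{and so}\qquad\|\widehat A_r\|\le\widehat\gamma. \tag{3.2}$$

The lower bound needs a quantitative form of the decay hypothesis in [13]. Let $H^0$ be obtained from $H$ by setting $h_i=0$ for $i\ge s-2$. Put $\tau=\|H-H^0\|/\sigma_r$, and fix $c=10^{-5}$.

**Assumption 2.** $g>0$, $\ 0<\theta\le1/2$, and $\tau\le c\,g^3\theta^2$.

Since $\|H-H^0\|\le\sum_{i\ge s-2}\|h_i\|$, the number $\tau$ decays geometrically in $s$ for every stable system. We will see that Assumption 2 implies $\phi\le\theta/2$, and hence Assumption 1.

### 3.2. Main results

**Theorem 3.1.** *Under Assumption 1, every eigenvalue $z$ of $\widehat A_r$ satisfies*
$$\sigma(z)\le\gamma\tan\theta\cdot\min\Big\{1+2\widehat\gamma,\ \ 6\widehat\gamma\big(\delta(z)+\sin(\phi+\theta)\big)\Big\}.$$

The first term of the minimum already improves (1.1). Take $\theta=\theta_{\max}$ and suppose $\eta<1$. Then $\theta<\pi/6$, so $\gamma\tan\theta\le\eta/\sqrt3$. Also $\cos(\phi+\theta)\ge\cos\phi-2\sin\theta$, so $\widehat\gamma\le\gamma/(1-\eta)$. By (3.1), the spectral variation is at most $\sqrt{2/3}$ times the right side of (1.1).

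The second term changes the order of the error near the unit circle.

**Corollary 3.2.** *Suppose that Assumption 1 holds and $A_r$ is diagonalizable. Put $\varepsilon=6\kappa\gamma\widehat\gamma\tan\theta$. The eigenvalues of $\widehat A_r$ lie in the union of the closed discs with centers $\lambda\in\psi(A_r)$ and radii*
$$R(\lambda)=2\varepsilon\big(\delta(\lambda)+\sin\phi\big)+3\varepsilon^2 .$$
*Each connected component of this union contains equally many eigenvalues of $A_r$ and $\widehat A_r$. In particular, $\operatorname{md}(\widehat A_r,A_r)\le(2r-1)\max_\lambda R(\lambda)$.*

To state the converse, let $\Lambda(\theta)$ be the set of all eigenvalues of all matrices $\widehat A_r$ with $\theta_{\max}\le\theta$. For $K>0$, define
$$\Gamma_K(\theta)=\{z\in\mathbb C:\sigma(z)\le K\theta(\delta(z)+\theta)\},\qquad\varrho_K(\theta)=\max_{z\in\Gamma_K(\theta)}\operatorname{dist}(z,\psi(A_r)).$$

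**Theorem 3.3.** *Under Assumption 2, the following hold.*

*(a) We have*
$$\Gamma_{cg^2}(\theta)\subseteq\Lambda(\theta)\subseteq\Gamma_{14}(\theta).$$
*Every real point of $\Gamma_{cg^2}(\theta)$ is attained by a real subspace.*

*(b) The supremum of $\operatorname{md}(\widehat A_r,A_r)$ over real subspaces with $\theta_{\max}\le\theta$ lies between $\varrho_{cg^2}(\theta)/(4r)$ and $(2r-1)\varrho_{14}(\theta)$.*

By (a), the worst spectral variation at angle $\theta$ lies between $\varrho_{cg^2}(\theta)$ and $\varrho_{14}(\theta)$. The constants in (a) do not depend on $n,m,\ell,r,s$, on the damping, or on the Jordan structure of $A_r$. When $r=n$ we have $g=1$, and they are absolute. Part (b) shows that a restriction to real subspaces costs only factors of order $r$.

**Proof of Theorem 3.1.** Put $t=\tan\theta$ and $\mu=\min\{|z|,1\}$, and let
$$\omega=\big(1-\mu^2\cos^2(\phi+\theta)\big)^{1/2}.$$
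Then $\sin(\phi+\theta)\le\omega\le\min\{1,\ \delta(z)+\sin(\phi+\theta)\}$. We may assume $z\notin\psi(A_r)$.

**1. The right residual.** By (2.2), there is a unit vector $x\in\mathcal R(\widehat U)$ such that $y=Mx$ is orthogonal to $\mathcal R(\widehat U)$. Since $\Pi y=y$, we have $(\Pi x)^*y=x^*y=0$. Thus $Sx=y+z\Pi x$ is an orthogonal sum, and (3.2) gives
$$\|y\|^2=\|Sx\|^2-|z|^2\|\Pi x\|^2\le\omega^2. \tag{3.3}$$

**2. A test vector.** Let $a=U^\top x$, so that $\|a\|\ge\cos\theta$. Choose a unit vector $w$ and a number $\beta>0$ with
$$(A_r-zI)^*w=\beta\,a/\|a\|.$$
Then $\sigma(z)\le\beta$. Put $G=U^\top\Pi U$ and $v=UG^{-1}w$. We have $\|v\|\le\gamma^2$, and (2.2) gives $v^*MU=w^*(A_r-zI)$. Therefore
$$v^*y=\beta\|a\|+v^*MP_\perp x .$$
Since $v\in\mathcal R(U)$, $\|Py\|\le\omega\sin\theta$ and $\|P_\perp x\|\le\sin\theta$, it follows that
$$\beta\le t\big(\gamma^2\omega+\|P_\perp M^*v\|\big). \tag{3.4}$$

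**3. The left residual.** By (2.1), $\|S^\top v\|^2=\|\Pi v\|^2=w^*G^{-1}w\le\gamma^2$. Moreover, $U^\top\Pi v=w$ and $U^\top S^\top v=A_r^\top w$. Hence
$$\|P_\perp\Pi v\|^2\le\gamma^2-1=\gamma^2\sin^2\phi,\qquad\|P_\perp S^\top v\|^2\le\gamma^2-\|A_r^\top w\|^2 .$$
Insert these into (3.4), using $|z|\le\widehat\gamma$, $\gamma\le\widehat\gamma$ and $\sin\phi\le\omega$. With $b=\gamma\widehat\gamma\omega$, we obtain
$$\beta\le t\Big(2b+\sqrt{\gamma^2-\|A_r^\top w\|^2}\Big). \tag{3.5}$$
As $\omega\le1$, this proves $\beta\le\gamma t(1+2\widehat\gamma)$.

**4. Solving for $\beta$.** We have $\|A_r^\top w\|\ge\max\{\mu-\beta,0\}$, and so $\|A_r^\top w\|^2\ge\mu^2-2\beta$. Also
$$\gamma^2-\mu^2=\gamma^2(1-\mu^2\cos^2\phi)\le b^2,\qquad t\le\widehat\gamma\sin\theta\le b .$$
Since $\beta>0$, (3.5) forces $t>0$. Dividing (3.5) by $tb$ shows that $X=\beta/(tb)$ satisfies $X\le2+\sqrt{1+2X}$. Thus $X\le3+\sqrt6<6$, which is the second bound. ∎

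**Proof of Corollary 3.2.** Let $\lambda\in\psi(A_r)$ be nearest to an eigenvalue $z$ of $\widehat A_r$, and put $\Delta=|z-\lambda|$. The function $\delta^2$ is $2$-Lipschitz, so $\delta(z)\le\delta(\lambda)+\sqrt{2\Delta}$. Theorem 3.1 and (3.1) give
$$\Delta\le\varepsilon\big(\delta(\lambda)+\sin\phi+\sin\theta\big)+\varepsilon\sqrt{2\Delta}.$$
Using $\varepsilon\sqrt{2\Delta}\le\Delta/2+\varepsilon^2$ and $\sin\theta\le\varepsilon/6$, we get $\Delta\le R(\lambda)$.

The rest is the usual continuity argument [17, Chapter IV]. Write $\mathcal R(\widehat U)=\mathcal R(U+F)$ with $U^\top F=0$. For $0\le\zeta\le1$, the eigenvalues of $\mathsf A(U+\zeta F)$ move continuously and stay in the union of the discs. The count in each component is therefore constant. Finally, any point of a component is within $(2r-1)\max_\lambda R(\lambda)$ of every center in that component. ∎

### 3.3. Proof of Theorem 3.3

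We first treat the case where $h_i=0$ for $i\ge s-2$. The last three block rows of $H$, and hence of $U$, then vanish. Consequently,
$$\Pi U=U,\qquad A_r=U^\top SU,\qquad(U+F)^*\Pi(U+F)=I+F^*\Pi F\quad\text{if }U^\top F=0. \tag{3.6}$$

A perturbation $F$ acts on $A_r$ to first order through $U^\top SF+F^*SU$. For a general subspace these two terms can cancel. The next lemma shows that, for a dominant singular subspace of a Hankel matrix, the first term is the larger in the relevant directions.

**Lemma 3.4.** *Suppose $h_i=0$ for $i\ge s-2$. Let $|z|<1$ and $\delta=\delta(z)$.*

*(i) For every $a\in\mathbb C^r$,*
$$\|P_\perp SUa\|\le(1-g)\big(\delta\|a\|+\|(A_r-zI)a\|/\delta\big).$$

*(ii) If $v=Uw+f$ with $\|w\|=1$ and $U^\top f=0$, then*
$$\|P_\perp M^*v\|\ge\delta-3\|PM^*v\|/\delta-\|f\|.$$

*Proof.* (i) Let $S_m$ be the block shift with blocks of size $m$. The $(i,j)$ block of both $SH$ and $HS_m^\top$ is $h_{i+j}$, read as zero for $i+j>s$. So $SH=HS_m^\top$.

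Put $k=S_m^\top V\Sigma^{-1}a$. Since $U=HV\Sigma^{-1}$, we have $SUa=Hk$, and hence $V^\top k=\Sigma^{-1}A_ra$. Therefore
$$\|P_\perp SUa\|^2\le\sigma_{r+1}^2\big(\|k\|^2-\|V^\top k\|^2\big)\le\sigma_{r+1}^2\big(\|\Sigma^{-1}a\|^2-\|\Sigma^{-1}A_ra\|^2\big).$$
Write $A_ra=za+(A_r-zI)a$. The last bracket is then at most
$$\delta^2\|\Sigma^{-1}a\|^2+2\|\Sigma^{-1}a\|\,\|\Sigma^{-1}(A_r-zI)a\|\le\sigma_r^{-2}\big(\delta\|a\|+\|(A_r-zI)a\|/\delta\big)^2 .$$

(ii) Put $\alpha=\|PM^*v\|$ and $\nu=\|P_\perp M^*v\|$. If $3\alpha\ge\delta^2$, there is nothing to prove, so assume $3\alpha<\delta^2\le1$. From $S^\top v=M^*v+\bar z\Pi v$ and (2.1),
$$\delta^2\|\Pi v\|^2\le\|M^*v\|^2+2|(\Pi v)^*M^*v|.$$
By (3.6), $\Pi v=Uw+\Pi f$ with $\Pi f\perp\mathcal R(U)$. Thus $\|\Pi v\|\ge1$, and
$$\delta^2\le\alpha^2+\nu^2+2\alpha+2\|f\|\nu\le3\alpha+(\nu+\|f\|)^2 .$$
The claim follows from $\sqrt{\delta^2-3\alpha}\ge\delta-3\alpha/\delta$. ∎

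**Proposition 3.5.** *Suppose $h_i=0$ for $i\ge s-2$, and $g>0$. Let $0<t\le1$, and let $z\in\mathbb C$ satisfy*
$$\sigma(z)\le10^{-3}g^2t\,(\delta(z)+t).$$
*Put $\mathcal B=\{F\in\mathbb C^{s\ell\times r}:U^\top F=0,\ \|F\|\le t\}$.*

*(a) There is $F\in\mathcal B$, real if $z$ is real, such that $z$ is an eigenvalue of $\mathsf A(U+F)$.*

*(b) There is a real $F\in\mathcal B$ with $\operatorname{md}(\mathsf A(U+F),A_r)\ge\frac{\ln2}{r}\operatorname{dist}(z,\psi(A_r))$.*

*Proof.* Write $\sigma=\sigma(z)$ and $\delta=\delta(z)$. If $\sigma=0$, take $F=0$. Otherwise choose unit singular vectors $e,u$, real if $z$ is real, with
$$(A_r-zI)e=\sigma u,\qquad(A_r-zI)^*u=\sigma e .$$
If $g^2\delta\le52t$, the hypothesis gives $\sigma\le0.053\,t^2$. So one of the following cases holds:
$$\text{(I)}\quad\sigma\le t^2/16;\qquad\qquad\text{(II)}\quad t<g^2\delta/52\ \text{ and }\ \sigma\le gt\delta/500 .$$

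**1. Part (a) in case (I).** For $p_1,p_2\in\mathbb C^r$, let $F$ have $p_1^*$ as the first row of block $s-1$, have $p_2^*$ as the first row of block $s$, and be zero elsewhere. The matrices $U$, $SU$ and $S^\top U$ all vanish in these two blocks. Hence $U^\top F=0$ and
$$(U+F)^*M(U+F)=A_r-zI+p_1(p_2-\bar zp_1)^*. \tag{3.7}$$
Take $p_1=\sqrt\sigma\,u$ and $p_2=\bar zp_1-\sqrt\sigma\,e$. The matrix (3.7) then annihilates $e$. Since $|z|\le\|A_r\|+\sigma\le1+\sigma$,
$$\|F\|^2\le\sigma\big(1+(2+\sigma)^2\big)\le6\sigma\le t^2 .$$
Now apply (2.2).

**2. Two estimates in case (II).** Here $|z|<1$. Let
$$T=\tfrac g4P+\big(1-\tfrac g4\big)tP_\perp ,$$
and for $F\in\mathcal B$ define
$$X_F=(U+F)^*MT,\qquad b_F=(U+F)^*MUe .$$
We claim that
$$\|b_F\|\le(1-g/2)\,t\delta\le\sigma_r(X_F). \tag{3.8}$$

For the first inequality, note that $b_F=\sigma u+F^*P_\perp SUe$. Lemma 3.4(i) and $t\le\delta$ give
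$$\|b_F\|\le(1-g)t\delta+2\sigma\le(1-g/2)t\delta .$$

For the second, take a unit vector $w$. Put $v=(U+F)w$, $\alpha=\|PM^*v\|$ and $\nu=\|P_\perp M^*v\|$. Then
$$\|X_F^*w\|\ge\max\{g\alpha/4,\ (1-g/4)t\nu\}.$$
If $g\alpha/4\ge t\delta$, this suffices. Otherwise $\alpha/\delta<4t/g$, and Lemma 3.4(ii) gives
$$\nu\ge\delta-12t/g-t\ge\delta-13t/g\ge(1-g/4)\delta .$$
Since $(1-g/4)^2\ge1-g/2$, the claim follows.

**3. Part (a) in case (II).** By (3.8), $X_F$ has full row rank on $\mathcal B$. The vector $X_F^\dagger b_F$ is therefore continuous in $F$, and it has norm at most one. Define
$$x_F=Ue-TX_F^\dagger b_F,\qquad a_F=U^\top x_F .$$
Then
$$(U+F)^*Mx_F=0,\qquad\|a_F\|\ge1-g/4,\qquad\|P_\perp x_F\|\le(1-g/4)t .$$
Hence
$$\Phi(F)=P_\perp x_F\,a_F^*/\|a_F\|^2$$
is a continuous map of the compact convex set $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $F$. At this point $x_F=(U+F)a_F$, so
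$$(U+F)^*M(U+F)a_F=0 .$$
By (2.2), $z$ is an eigenvalue of $\mathsf A(U+F)$. If $z$ is real, $\Phi$ preserves the real matrices in $\mathcal B$, and we apply Brouwer's theorem to that set.

**4. A large determinant.** We show that some real $F\in\mathcal B$ with $\operatorname{rank}(\Pi F)\le1$ satisfies $|\chi(F)|\ge4$, where
$$\chi(F)=\frac{\det\big((U+F)^\top M(U+F)\big)}{\det(A_r-zI)}.$$
Put $Z=(A_r-zI)^{-1}$. For any complex matrix $E$ there are real unit vectors $f,p$ with $|f^\top Ep|\ge\|E\|/2$, because the real or the imaginary part of $E$ has norm at least $\|E\|/2$.

In case (I), use (3.7) with real $p_1,p_2$ of norm $t/\sqrt2$, chosen so that $|p_2^\top Zp_1|\ge t^2/(4\sigma)\ge4$. Here
$$\chi(F)=1-z\,p_1^\top Zp_1+p_2^\top Zp_1 .$$
One of the two signs of $p_2$ therefore gives $|\chi(F)|\ge4$.

In case (II), take $F=\zeta fp^\top$, with $\zeta$ real and with real unit vectors $f\perp\mathcal R(U)$ and $p$. Then
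$$(U+F)^\top M(U+F)=A_r-zI+\zeta\big(U^\top Sfp^\top+pf^\top SU\big)+\zeta^2(f^\top Mf)pp^\top .$$
In an orthonormal basis containing $p$, the variable $\zeta$ occurs only in one row and one column, and $\zeta^2$ only at their intersection. So $\chi$ is a polynomial in $\zeta$ of degree at most two. Its linear coefficient is $f^\top(L_1^\top+L_2)p$, where
$$L_1=ZU^\top SP_\perp,\qquad L_2=P_\perp SUZ .$$
Lemma 3.4(ii) with $v=Uu$, and Lemma 3.4(i), give
$$\|L_1\|\ge\|L_1^*e\|=\frac{\|P_\perp S^\top Uu\|}{\sigma}\ge\frac\delta\sigma-\frac3\delta,\qquad\|L_2\|\le(1-g)\frac\delta\sigma+\frac1\delta .$$
Thus
$$\|L_1^\top+L_2\|\ge g\delta/\sigma-4/\delta\ge496/t .$$
The range of $L_1^\top+L_2$ is orthogonal to $\mathcal R(U)$. We can therefore choose $f$ and $p$ so that the linear coefficient has modulus at least $4/t$. One of $\zeta=\pm t$ then gives $|\chi(F)|\ge4$.

**5. Part (b).** For the matrix $F$ of step 4, (3.6) gives $\det((U+F)^\top\Pi(U+F))\le1+t^2\le2$. Let $\widehat\lambda_j$ be the eigenvalues of $\mathsf A(U+F)$, matched optimally with the eigenvalues $\lambda_j$ of $A_r$. By (2.2),
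$$2\le\prod_{j=1}^r\frac{|\widehat\lambda_j-z|}{|\lambda_j-z|}\le\left(1+\frac{\operatorname{md}(\mathsf A(U+F),A_r)}{\operatorname{dist}(z,\psi(A_r))}\right)^r .$$
Taking logarithms proves (b). ∎

**Proof of Theorem 3.3.**

**1. Removing the tail.** Let $U^0$, $A_r^0$ and $g_0$ be the singular vectors, state matrix and gap belonging to $H^0$. Let $\theta_0$ be the largest angle between $\mathcal R(U)$ and $\mathcal R(U^0)$. Weyl's inequality gives $g_0\ge g-2\tau\ge0.99\,g$. Wedin's theorem [17, Chapter V, Theorem 4.4] gives
$$\sin\theta_0\le\frac{\|H-H^0\|}{\sigma_r(H^0)-\sigma_{r+1}(H)}\le\frac{\tau}{g-\tau}\le2c\,g^2\theta^2 .$$
In particular, $\theta_0\le\theta/2$. Since $\mathcal R(U^0)\subseteq\mathcal R(\Pi)$, we also have $\phi\le\theta_0$.

Aligning canonical vectors, as in the proof of (1.1) in [13], gives an orthogonal matrix $O$ with $\|U-U^0O\|\le2\sin\theta_0$. With $G=U^\top\Pi U$ we have $GA_r=U^\top SU$. Therefore
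$$\|A_r-O^\top A_r^0O\|\le\|(I-G)A_r\|+4\sin\theta_0\le\gamma\sin^2\phi+4\sin\theta_0\le5\sin\theta_0. \tag{3.9}$$

**2. Upper bounds.** We have $\phi\le\theta/2\le1/4$. Hence $\gamma\le1.033$, $\widehat\gamma\le1.367$, $\tan\theta\le1.093\,\theta$ and $\sin(\phi+\theta)\le1.5\,\theta$. Theorem 3.1 now gives $\Lambda(\theta)\subseteq\Gamma_{14}(\theta)$. The upper bound in (b) follows from the continuity argument of Corollary 3.2, applied to discs of radius $\varrho_{14}(\theta)$.

**3. Lower bounds.** Let $z\in\Gamma_{cg^2}(\theta)$ and $t=\theta/2$. By (3.9),
$$\sigma_{\min}(A_r^0-zI)\le11c\,g^2\theta(\delta(z)+\theta)\le10^{-3}g_0^2\,t(\delta(z)+t).$$
So Proposition 3.5 applies to $H^0$. The subspaces it produces are within angle $\arctan t+\theta_0\le\theta$ of $\mathcal R(U)$. This completes (a).

For (b), let $\widehat A_r$ come from Proposition 3.5(b), and put
$$\Delta=\max\{\operatorname{md}(\widehat A_r,A_r),\ \operatorname{md}(A_r^0,A_r)\}.$$
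Both $\widehat A_r$ and $A_r^0$ arise from real subspaces within angle $\theta$ of $\mathcal R(U)$, so it suffices to bound $\Delta$ from below. We have
$$2\Delta\ge\operatorname{md}(\widehat A_r,A_r^0)\ge\frac{\ln2}{r}\big(\operatorname{dist}(z,\psi(A_r))-\Delta\big).$$
Hence $\Delta\ge\operatorname{dist}(z,\psi(A_r))/(4r)$. Maximizing over $z$ proves (b). ∎

### 3.4. Accuracy of the singular vectors

Corollary 3.2 shows how accurate the subspace must be to preserve the damping of each pole. Suppose that Assumption 1 holds, that $A_r$ is diagonalizable with spectral radius $\rho<1$, and that $\sin\phi\le\sqrt{1-\rho}$. Let $0<\xi\le1$ be a tolerance, and suppose
$$36\,\kappa\gamma\widehat\gamma\tan\theta\le\xi\sqrt{1-\rho}.$$
Since $\delta(\lambda)\le\sqrt{2(1-|\lambda|)}$, every radius satisfies
$$R(\lambda)\le\Big(\frac{1+\sqrt2}{3}+\frac1{12}\Big)\xi(1-|\lambda|)\le\xi(1-|\lambda|).$$

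To reach the same conclusion from (1.1), one needs $\kappa\theta\lesssim\xi(1-\rho)$. In view of (2.3), the coefficient of $\log(1/(1-\rho))$ in the sufficient number of subspace iterations is therefore halved.

### 3.5. Stability

The stability criterion deduced from (1.1) in [13] requires $\theta_{\max}\lesssim(1-\rho)/\kappa$. For small $\phi$, the square root of this quantity suffices, and $\kappa$ can be replaced by $r$.

**Corollary 3.6.** *Suppose $A_r$ has spectral radius $\rho<1$. Let $d=\min_{|z|=1}\sigma(z)$ be its distance to instability.*

*(a) If $\phi+\theta_{\max}\le\sqrt d/3$, then $\widehat A_r$ is stable. This condition holds whenever*
$$\phi+\theta_{\max}\le\frac14\sqrt{\frac{1-\rho}{\min\{r,\kappa\}}},$$
*where $\kappa=\infty$ if $A_r$ is not diagonalizable.*

*(b) If Assumption 2 holds and $\theta\ge g^{-1}\sqrt{d/c}$, then some complex subspace with $\theta_{\max}\le\theta$ gives a matrix $\widehat A_r$ with an eigenvalue on the unit circle.*

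*Proof.* (a) Take $\theta=\theta_{\max}$. Since $d\le1-\rho\le1$, we have $\phi+\theta\le1/3$. By Theorem 3.1, a point $z\in\Lambda(\theta)$ with $|z|=1$ would satisfy
$$d\le\sigma(z)\le\frac{6(\phi+\theta)^2}{\cos^3(1/3)}<d .$$
So no eigenvalue meets the unit circle along the path $\mathsf A(U+\zeta F)$ from Corollary 3.2, and $\widehat A_r$ is stable.

For the second assertion, if $\kappa\le r$, use $d\ge(1-\rho)/\kappa$ from (3.1). Otherwise we use the theorem of Davies and Simon [5]: an $r\times r$ matrix $E$ and a point $z'\notin\psi(E)$ with $|z'|\ge\|E\|$ satisfy
$$\|(z'I-E)^{-1}\|\le\frac{\cot(\pi/(4r))}{\operatorname{dist}(z',\psi(E))}.$$
Since $\|A_r\|\le\gamma$, this applies with $E=A_r$ and $z'=\gamma z$ for $|z|=1$. As $\phi\le1/4$, we have $\gamma-1\le\phi^2\le(1-\rho)/(16r)$. Hence
$$\sigma(z)\ge\sigma(\gamma z)-(\gamma-1)\ge\Big(\frac\pi4-\frac1{16}\Big)\frac{1-\rho}{r}\ge\frac9{16}\cdot\frac{1-\rho}{r}.$$

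(b) A point of the unit circle with $\sigma(z)=d$ lies in $\Gamma_{cg^2}(\theta)$. Apply Theorem 3.3(a). ∎

Part (b) limits what can be inferred from the angle alone, and a particular algorithm may do better. For example, if $\mathcal R(\widehat U)\subseteq\mathcal R(\Pi)$, then $\widehat A_r$ is a compression of the nilpotent contraction $S$ and is always stable; compare [8, 10, 12].

## 4. Examples

Three scalar systems illustrate the terms in the bounds. In each, $n=m=\ell=r=1$, $h_i=\lambda^{i-1}$, and all subspaces are real.

**A slow pole.** Let $1/2\le\lambda<1$ and $0<\theta\le1/2$, and take $s$ large enough for Assumption 2. Here $g=\kappa=1$. The point $z=\lambda-c\theta(\delta(\lambda)+\theta)$ lies in $\Gamma_c(\theta)$. By Theorem 3.3 and Corollary 3.2, the worst error is therefore of order
$$\theta\sqrt{1-\lambda}+\theta^2 .$$
The right side of (1.1) is at least of order $\theta$. It thus overestimates the worst error by an unbounded factor as $\lambda\to1$ and $\theta\to0$.

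**A pole that has not decayed.** Let $\lambda=1$ and $s\ge3$. Then $U=s^{-1/2}(1,\dots,1)^\top$, $\sin\phi=s^{-1/2}$ and $\delta(\lambda)=0$. With $t=\tan\theta$ and $Y=U+\frac t{\sqrt2}(-1,0,\dots,0,1)^\top$, direct computation gives
$$Y^\top(S-\Pi)Y=\sqrt2\,t\sin\phi-t^2/2,\qquad Y^\top\Pi Y\le1+t^2 .$$
For $t\le\sin\phi$, the pole moves by at least a constant times $t\sin\phi$. So the term in $\phi$ cannot be dropped from Theorem 3.1.

**A short window.** Let $s=2$ and $\lambda=\tan\phi$, so that $U=(\cos\phi,\sin\phi)^\top$. Rotating $U$ through $\theta$ moves the pole by exactly
$$\tan(\phi+\theta)-\tan\phi=\gamma\widehat\gamma\sin\theta .$$
So the factor $\gamma\widehat\gamma$ is needed. The error is unbounded as $\phi+\theta\to\pi/2$, so Assumption 1 cannot be relaxed.

## 5. Conclusions and Future work

The effect of a subspace error on the poles identified by ERA is described by a pseudospectrum of $A_r$ whose level, $\theta(\delta(z)+\theta)$, falls near the unit circle. The upper bound holds whenever the angle guarantees that the least squares step has full rank. The lower bound holds for every system with a gap and decayed Markov parameters. For nondiagonalizable $A_r$, classical resolvent estimates [3, 4] turn Theorem 3.1 into explicit distances.

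Several questions remain. The constants, especially $c$, have not been optimized, and we do not know the best dependence on $g$. For nonreal $z$, our pointwise lower bound uses complex subspaces, and the factors of $r$ in the real statement may not be necessary. The lower bounds also concern the worst subspace at a given angle. Determining the typical pole error of randomized subspace iteration would require using the distribution of the computed subspace.
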